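\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\begin{frontmatter}
\title{A Generalization Bound of Order $1/n$ Uniform in Time and Inverse Temperature for Simulated Annealing In and Out of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the generalization error of simulated annealing (SA) for smooth, dissipative, non-convex losses. Existing bounds of order $1/n$ in the sample size diverge with the time or the inverse temperature, and the existing bound that avoids this has order $\sqrt{n^{-1}\log n}$. For a generic expected loss, we prove that the error of SA is $O(1/n)$ at all times, down to zero temperature. The result covers iterated logarithmic schedules, polynomial schedules, and logarithmic schedules with any constant, including the critical ones. Thus SA need not approach the Gibbs measure or find the global minimum. We identify the limit of $n$ times the error as Takeuchi's trace plus a term, of either sign, caused by the choice of a well. In contrast, for the same losses at constant temperature, the largest error over time and temperature can be exactly of order $n^{-1/2}$. The proof shows that the law of SA is a Lipschitz function of the objective, uniformly in time, and that its trapping probabilities are infinitely differentiable, even across the critical depth.
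\end{abstract}
\end{frontmatter}

\section{Introduction}

The user of a learning algorithm can usually run it for longer, or with less noise, but cannot enlarge the sample. It is therefore important to know whether the first two choices make the sample less reliable.

Let $\ell(w;z)$ be the loss of a parameter $w\in\R^d$ on a data point $z$, and let $z_1,\dots,z_n$ be independent copies of $z$. Write $L(w)=E[\ell(w;z)]$ and $L_n(w)=\frac1n\sum_j\ell(w;z_j)$. Langevin dynamics with inverse temperature $\gamma(t)$ is
\begin{align}\label{Intro}
dZ_t=-\nabla L_n(Z_t)\,dt+\sqrt{2/\gamma(t)}\,dW_t ,
\end{align}
and its generalization error is $E[L(Z_t)-L_n(Z_t)]$. For a constant $\gamma=\beta$, stability arguments give bounds of order $\sqrt{\beta t}/n$ \cite{Mou} and $e^{C\beta}/n$ \cite{Raginsky,SuzukiARC}. Further time-independent bounds, with constants that grow with $\beta$, are in \cite{Farghly,Futami,Li}. Harel et al.\ \cite{Harel} obtain the order $\sqrt{\beta/n}$ without any mixing assumption. None of these bounds stays finite along simulated annealing (SA), where $\gamma(t)\to\infty$ while $n$ is fixed.

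Suzuki \cite{Suzuki} identified this difficulty and avoided it by using Rademacher complexity in place of stability. The resulting bound applies to SA with $\gamma(t)=\log\log\log t$. As noted in \cite[Section 3]{Suzuki}, the price is that the order in $n$ falls from $n^{-1}$ to $\sqrt{n^{-1}\log(n+1)}$. We ask whether SA really has to pay this price.

At low temperature, sharper results are known for static procedures, such as empirical risk minimization \cite{Gonen,Takeuchi} and the Gibbs algorithm \cite{Aminian,Kuzborskij,Maurer}. They describe (\ref{Intro}) only when it is close to equilibrium. Out of equilibrium there is a further source of overfitting. The sample changes the height of each barrier by about $n^{-1/2}$, and hence the rate of crossing it by a factor of about $e^{\pm\gamma/\sqrt n}$. Once $\gamma\gg\sqrt n$, this fluctuation alone can decide which well the algorithm occupies.

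Our first main result, Theorem \ref{Thm_Stab}, shows that gradual cooling removes this sensitivity. Near a generic objective, the law of SA is a Lipschitz function of the objective, with a constant that does not depend on time. Moreover, the probability of ending in each well is a smooth function of the objective.

Our second main result, Theorem \ref{Thm_Gen}, is a generalization bound $C/n$ valid at all times, together with the exact asymptotic constant. It holds for SA and for the discretization used in \cite{Suzuki}.

Our third main result, Theorem \ref{Thm_Lower}, shows that the schedule is responsible for this rate. At constant temperature, the order in \cite{Suzuki} is optimal up to the logarithm, even for a fixed generic data distribution.

Section \ref{Sec_Main} states these results, and Sections \ref{Sec_Stab}, \ref{Sec_Gen} and \ref{Sec_Lower} prove them. The estimates on diffusions that the proofs use are collected and proved in the Appendix.

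\section{Main Result}\label{Sec_Main}

Let $\mathcal B$ be the space of $G\in C^3(\R^d;\R)$ with
\[
\|G\|=|G(0)|+|\nabla G(0)|+\sup|\nabla^2G|+\sup|\nabla^3G|<\infty .
\]
A function $F$ is $(m,b)$-dissipative if $\langle\nabla F(x),x\rangle\ge m|x|^2-b$ for all $x$.

\begin{assu}\label{Ass_Loss}
The loss is measurable and satisfies the following conditions.
\begin{itemize}
\item[(1)] There are $m,b,M>0$ such that every $\ell(\cdot;z)$ is $(m,b)$-dissipative and $\|\ell(\cdot;z)\|\le M$.
\item[(2)] All critical points of $L$ are nondegenerate, and its local minimizers $w_1,\dots,w_N$ satisfy $L(w_1)<\dots<L(w_N)$.
\end{itemize}
\end{assu}

Condition (1) is that of \cite{Suzuki} with one more derivative. Condition (2) is generic: it holds after adding $\langle a,w\rangle$ to the loss, for almost every $a\in\R^d$. Indeed, Sard's theorem gives nondegeneracy, and the difference of two local minimum values has the nonzero gradient $w_i-w_j$ with respect to $a$.

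For $i\ge2$, the depth of $w_i$ is
\[
D_i=\inf_\omega\max_uL(\omega(u))-L(w_i),
\]
where $\omega$ ranges over continuous paths from $w_i$ to $\{w_1,\dots,w_{i-1}\}$.

\begin{assu}\label{Ass_Sched}
The function $\gamma:[0,\infty)\to(0,\infty)$ is $C^1$, tends to infinity, and satisfies $0\le(1+t)\gamma'(t)\le K\gamma(t)$ for some $K$. The limit $h=\lim_{t\to\infty}(\log t)/\gamma(t)\in[0,\infty]$ exists. If $h\in\{D_2,\dots,D_N\}$, then $\gamma(t)=h^{-1}\log t+O(1)$ as $t\to\infty$.
\end{assu}

For every $L$, this allows the schedules that equal $\log\log\log t$, $a\log t$, $(\log t)^a$ or $t^a$ for large $t$, with any $a>0$.

Let $T_k=\sum_{j\le k}1/j$ and $\phi(t)=\max\{T_k: T_k\le t\}$, where $T_0=0$. We call the $T_k$ grid times. For an objective $F$ and a fixed initial value $x_0$, define SA and its discretization by
\begin{align}
dX^F_t&=-\nabla F(X_t^F)\,dt+\sqrt{2/\gamma(t)}\,dW_t,\label{SA}\\
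d\bar X^F_t&=-\nabla F(\bar X^F_{\phi(t)})\,dt+\sqrt{2/\gamma(t)}\,dW_t .\label{DSA}
\end{align}
The symbol $Z^F$ denotes either one of these processes.

Given $R_0,\kappa>0$, let $\Nb_0$ be the set of $(m,b)$-dissipative $F$ with $\|F\|\le M$ and $\|F-L\|_{C^2(\{|x|\le R_0\})}\le\kappa$. For $j=1,2$, let $\Nb_j=\{F+G:F\in\Nb_0,\ \|G\|<j\kappa\}$. These sets are convex. We write $\partial_G^k\Phi(F)$ for the $k$th derivative of $\eps\mapsto\Phi(F+\eps G)$ at $0$. The positive constants $c,C,C_k$ may depend on $L$, $m$, $b$, $M$, $d$, $x_0$ and the schedule, but not on $n$, $t$ or $F$.

\begin{thm}\label{Thm_Stab}
Under Assumptions \ref{Ass_Loss} and \ref{Ass_Sched}, there are $R_0,\kappa>0$ such that every $F\in\Nb_1$ has exactly $N$ local minimizers $w_i^F$, with $w_i^F$ near $w_i$, and the following hold.
\begin{itemize}
\item[(1)] The law of $Z_t^F$ converges to a measure $\sum_ip_i(F)\delta_{w_i^F}$. For $i\ge2$, $p_i(L)>0$ if and only if $D_i>h$.
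\item[(2)] For all $G\in\mathcal B$ and $k\ge1$, $\partial_G^kp_i(F)$ exists and $|\partial_G^kp_i(F)|\le C_k\|G\|^k$. The first derivative is linear in $G$.
\item[(3)] For $F,F'\in\Nb_1$, the $1$-Wasserstein distance between the laws satisfies
\[
\sup_{t\ge0}\mathcal W_1(Z^F_t,Z^{F'}_t)\le C\|F-F'\| .
\]
\item[(4)] For $f,G\in\mathcal B$ and $t\ge0$,
\[
\Big|\partial_G\Big\{E[f(Z_t^F)]-\sum_ip_i(F)f(w_i^F)\Big\}\Big|\le C\|f\|\,\|G\|\,\gamma(t)^{-1/2}.
\]
\end{itemize}
\end{thm}

Statements of type (1) are classical \cite{Chiang,Hajek,Holley,Miclo}; see \cite{Wang} for recent work on critical cooling. These works consider one fixed objective. The new assertions are (2)--(4). For $\gamma(t)=h^{-1}\log(e+t)$, the probability $p_i$ changes from zero to positive as a barrier is raised through the height $h$, and (2) says that no derivative is singular at this transition.

To state the second result, let
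\[
\gen_n(t)=E\big[L(Z_t^{L_n})-L_n(Z_t^{L_n})\big],\qquad H_i=\nabla^2L(w_i),\qquad\Sigma_i=\Cov(\nabla\ell(w_i;z)).
\]

\begin{thm}\label{Thm_Gen}
Under Assumptions \ref{Ass_Loss} and \ref{Ass_Sched}, for all $n\ge1$,
\begin{align}\label{Main_Bound}
\sup_{t\ge0}|\gen_n(t)|\le\frac Cn .
\end{align}
As $n$ and $t$ tend to infinity at arbitrary relative speeds,
\begin{align}\label{Main_Limit}
n\gen_n(t)\to\Theta=\sum_{i=1}^Np_i(L)\tr(H_i^{-1}\Sigma_i)-\sum_{i=1}^N\Cov\big(\ell(w_i;z),\,\partial_{\ell(\cdot;z)}p_i(L)\big).
\end{align}
If $h\ge D_i$ for all $i\ge2$, then $\Theta=\tr(H_1^{-1}\Sigma_1)$. If $h>D_i$ for all $i\ge2$, then also
\begin{align}\label{Main_Excess}
E[L(Z_t^{L_n})]-\min L\le C\Big(\frac1n+\frac1{\gamma(t)}\Big).
\end{align}
\end{thm}

The first sum in (\ref{Main_Limit}) is Takeuchi's correction \cite{Takeuchi}, averaged over the wells. The second is the cost of letting the data choose the well. It is a dynamical analogue of the search degrees of freedom in \cite{Tibshirani}.

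For the third result, suppose that $N\ge2$ and that $L$ has exactly one critical point $y$ at the level $L(w_2)+D_2$. Let
\[
U=\ell(y;z)-\ell(w_2;z),\qquad V=\ell(w_2;z)-\ell(w_1;z).
\]

\begin{thm}\label{Thm_Lower}
In this situation, suppose that Assumption \ref{Ass_Loss} holds and $\Cov(U,V)\ne0$, and consider the diffusion (\ref{SA}).
\begin{itemize}
\item[(1)] Let $x_0=w_2$, and let $\gen_n^\beta$ be the error for the constant schedule $\gamma=\beta$. Then, as $n\to\infty$,
\[
\frac{|\Cov(U,V)|}{\sqrt{2\pi\Var U}}-o(1)\le\sqrt n\sup_{\beta\ge1,\,t\ge0}|\gen^\beta_n(t)|\le C .
\]
\item[(2)] Let $N=2$, and let $\gamma$ be a positive nondecreasing $C^1$ schedule equal to $(\log t+\sqrt{\log t})/D_2$ for large $t$. Then, for any $x_0$ and all large $n$, we have $c\le\sqrt n\sup_t|\gen_n(t)|\le C$.
\end{itemize}
\end{thm}

Part (2) shows that the last condition of Assumption \ref{Ass_Sched} cannot be dropped. Unlike the bound in \cite{Suzuki}, Theorem \ref{Thm_Gen} has constants that depend on the landscape. It does not cover degenerate critical points, ties between minima, or exponential schedules.

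\begin{rem}\rm
The second sum in (\ref{Main_Limit}) can have either sign. Let $d=1$ and $\gamma(t)=h^{-1}\log(e+t)$, and take a double well $F$ with $D_2<h$. Let $G_0\in C_c^\infty$ be a nonzero bump supported strictly between the minimizers, nondecreasing to the left of the local maximizer and nonincreasing to its right. By Theorem \ref{Thm_Stab}, $a\mapsto p_2(F+aG_0)$ is smooth on $[0,\infty)$, zero at $0$, and positive for large $a$. Choose $a$ at which its derivative $p'$ is nonzero. Let $G_1\in C_c^\infty$ equal $0$ near $w_1$ and $1$ near $w_2$, and set $\ell(\cdot;z)=F+aG_0+z(G_0+\sigma G_1)$ with $z$ uniform on $\{\pm1\}$. Then $\Sigma_i=0$ and $\Theta=-\sigma p'+O(\sigma^2)$. In particular, SA can have a negative generalization error, which is impossible for the Gibbs algorithm \cite{Aminian}.
\end{rem}

\section{Proof of Theorem \ref{Thm_Stab}}\label{Sec_Stab}

The proof combines two estimates. By Lemma \ref{Lem_Deriv}, all derivatives of $E[f(Z_t^F)]$ with respect to $F$ grow at most polynomially in $\gamma(t)$. By Proposition \ref{Prop_Settle} below, SA settles in its final well faster than any power of $\gamma(t)$, uniformly in $F$. We transfer this decay to the derivatives by the Landau--Kolmogorov inequality on $J=[-\kappa,\kappa]$:
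\begin{align}\label{LK}
\sup_J|g^{(k)}|\le C_k\Big(\sup_J|g|+\sup_J|g|^{1/2}\,\sup_J|g^{(2k)}|^{1/2}\Big).
\end{align}

We first fix notation, which is also used in the Appendix. The critical points of an $(m/2,b+1)$-dissipative $F$ lie in the ball $\{|x|^2\le2(b+1)/m\}$. Choose $R_0$ so that, whenever also $\|F\|\le M+1$, the values of $F$ on $\{|x|\ge R_0\}$ exceed its maximum on that ball. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Set
\[
\chi_i(x)=\chi\Big(\frac{x-w_i}r\Big),\qquad a_i^F(x)=\chi_i(x)\nabla F(x)+(1-\chi_i(x))H_i(x-w_i),\qquad v_i=F(w_i^F).
\]
Choose $r$, then $\theta$, and then $\kappa$ small. By the implicit function theorem, all $F\in\Nb_2$ then have the following properties.
\begin{itemize}
\item[(W1)] $F$ is $(m/2,b+1)$-dissipative and $\|F\|\le M+1$. Its critical points correspond one to one to those of $L$, within distance $C\kappa$ and with the same indices. On each fixed ball, $|\nabla F|$ is comparable to the distance from the critical set. The depths of $F$ satisfy $|D_i(F)-D_i|\le C\kappa$.
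\item[(W2)] The balls $\{|x-w_i|\le2r\}$ are disjoint. We have $F\ge v_i+4\theta$ on $\{r\le|x-w_i|\le2r\}$, and $v_{i+1}\ge v_i+4\theta$.
\item[(W3)] The symmetric part of $\nabla a_i^F$ is bounded below on $\R^d$ by a constant $\lambda>0$.
\end{itemize}
If $D_i\neq h$, we also take $\kappa$ so small that $D_i(F)$ stays on the same side of $h$ and bounded away from it. The $i$th well is the convex set
\[
\Omega_i=\{x:|x-w_i|\le r,\ F(x)\le v_i+\theta\}.
\]
It contains $w_i$ and a ball of fixed radius about $w_i^F$.

Let $Y^i$ solve (\ref{SA}) with $\nabla F$ replaced by $a_i^F$. From a point of $\Omega_i$ at time $s$, it agrees with $X^F$ until it leaves $\{|x-w_i|\le r\}$. By (W3), two such solutions with the same noise approach each other at rate $\lambda$, and It\^o's formula gives
\begin{align}\label{Local}
\|Y^i_u-w_i^F\|_{L^p}\le C_p\big(e^{-\lambda(u-s)/2}+\gamma(s)^{-1/2}\big),\qquad u\ge s .
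\end{align}

A quantity is \emph{negligible} in $\beta$ if it is $O(\beta^{-k})$ for every $k$, uniformly in $F\in\Nb_2$ and in the other variables. We put $\tau=(\log\beta)^3$ and $\alpha=1/(4N)$.

\subsection{Proof of (1)}

\begin{prop}\label{Prop_Settle}
For each $F\in\Nb_2$ there is a random index $\xi\in\{1,\dots,N\}$ such that $P(Z_t^F\notin\Omega_\xi)$ is negligible in $\gamma(t)$. For $i\ge2$, the probability $p_i(F)=P(\xi=i)$ is positive if $D_i>h$. It is zero if $D_i<h$, and also if $D_i=h$ and $F=L$.
\end{prop}

\begin{proof}
Let $\xi(t)=i$ if $Z_t^F\in\Omega_i$, and $\xi(t)=\infty$ if $Z_t^F$ is in no well. Each event estimated below at time $t$ depends only on the path after some time $s$ with $s/\log\gamma(t)\to\infty$. The estimates hold for the diffusion started at any time before $s/3$ from a law with bounded moments. By Lemma \ref{Lem_Moment}(4), applied at the last grid time before $s/3$, they also hold for (\ref{DSA}). We therefore argue for the diffusion.

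By Lemmas \ref{Lem_Moment}(3) and \ref{Lem_Descent}, with $\beta=\gamma(t)/2$, the probability that $\xi(t)=\infty$ is negligible.

\emph{The case $h=\infty$.} Let $\beta=\gamma(t)-1$, and fix $A\geq 1$ with $A\ge D_i(F)+1$ for all $i\ge2$ and all $F$. Consider $\lceil\beta\rceil$ consecutive intervals of length $e^{A\beta}$ ending at $t$. Their total length is $t^{o(1)}$, so $\gamma$ changes by $o(1)$ over them, and they are $\beta$-blocks in the sense of Lemma \ref{Lem_Block}. By that lemma, on each block the index increases with negligible probability, and an index $i\ge2$ decreases with conditional probability at least $c$. Hence $P(\xi(t)\neq1)$ is negligible, and we take $\xi=1$.

For $h<\infty$ we have $\gamma(2^j)\ge cj$. By the Borel--Cantelli lemma and summation over dyadic times, it then suffices to prove that
\begin{align}\label{NoChange}
P(\xi(t)\ne\xi(2^j))\text{ is negligible in }\gamma(2^j),\qquad 2^j\le t\le2^{j+1},
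\end{align}
and to take $\xi=\lim_j\xi(2^j)$.

\emph{The case $h=0$.} Here $2^je^{-\theta\gamma(2^j)}$ is negligible, so (\ref{NoChange}) follows from (\ref{Stay}).

\emph{The case $0<h<\infty$.} Now $\gamma(2^j)$ is comparable to $j$. For large $s$, every interval $[s,t]$ with $2s\le t\le4s$ is a $\gamma(s)$-block with $A=h+1$, and $\gamma(t)-\gamma(s)=o(\gamma(s))$. Write $\xi_l=\xi(2^l)$. By Lemma \ref{Lem_Block}(1), we have $\xi_{j+2}\le\xi(t)\le\xi_{j-1}$ outside a negligible event. It is therefore enough to bound $P(\xi_{j+1}\ne\xi_j)$.

Outside a negligible event, the indices $\xi_l$ with $\sqrt j\le l\le j+1$ are finite and nonincreasing. Call $l$ a jump if $\xi_{l+1}\neq\xi_l$. There are then at most $N-1$ jumps in this range. Suppose that $j$ is a jump, and let $q=j^{2\alpha}$. Starting from $k=j$, pass to a jump in $[k/q,k)$ as long as there is one. This stops after at most $N-2$ steps. Hence, for some $i\ge2$ and some $k$ with $q\sqrt j\le k\le j$, the event
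\[
E_{k,i}=\{\xi_l=i\text{ for all }k/q\le l\le k,\ \ \xi_{k+1}\ne i\}
\]
occurs. There are at most $Nj$ such events, and we show that each is negligible in $j$.

If $D_i>h$, this follows from Lemma \ref{Lem_Block}(2) on $[2^k,2^{k+1}]$. If $D_i<h$, Lemma \ref{Lem_Block}(3) gives an escape probability of at least $c$ on each dyadic block, so $P(E_{k,i})\le e^{-ck}$.

Let $D_i=h$, and set $\sigma=D_i(F)/h-1$. By the last condition of Assumption \ref{Ass_Sched}, $\gamma$ changes by $O(1)$ on each dyadic block, and $2^le^{-\gamma(2^l)D_i(F)}$ is comparable to $2^{-\sigma l}$. If $\sigma k>q$, the jump at $k$ is unlikely: by Lemma \ref{Lem_Block}(2), $P(E_{k,i})$ is at most $e^{Cj^\alpha}2^{-q}$ plus a negligible term. If $\sigma k\le q$, survival until $k$ is unlikely. Indeed, for $k/q\le l\le2k/q$ we have $2^{-\sigma l}\ge1/4$, so Lemma \ref{Lem_Block}(3) gives an escape probability of at least $cl^{-1/2}-C/l$ on the $l$th block. By the Markov property,
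\[
P(E_{k,i})\le\exp(-c\sqrt{k/q})\le\exp(-cj^{1/4}).
\]
Both bounds are negligible uniformly in $\sigma$. This proves (\ref{NoChange}).

Finally, let $h<\infty$. If $D_i<h$, or if $D_i=h$ and $F=L$, the lower bounds on the escape probabilities from $\Omega_i$ have an infinite sum, so $p_i(F)=0$. If $D_i>h$, the upper bounds have a finite sum. The process is in $\Omega_i$ at any given large time with positive probability, so $p_i(F)>0$.
\end{proof}

Let $f\in C^1$ satisfy $|f(0)|\le1$ and $|\nabla f(x)|\le1+|x|$. For large $t$, take $\beta=\gamma(t)/2$ and start $Y^i$ from $w_i$ at time $t-\tau$. Then
\begin{align}\label{Remainder}
\mathcal R_t(F)=E[f(Z_t^F)]-\sum_ip_i(F)E[f(Y^i_t)]\quad\text{is negligible in }\gamma(t).
\end{align}
Indeed, $P(Z^F_{t-\tau}\in\Omega_i)-p_i(F)$ is negligible. By (\ref{Stay}) and contraction, a diffusion started in $\Omega_i$ at time $t-\tau$ is within $Ce^{-\lambda\tau}$ of $Y_t^i$ at time $t$, outside a negligible event. The exceptional events contribute negligibly by the moment bounds, and Lemma \ref{Lem_Moment}(4) covers (\ref{DSA}). Assertion (1) follows from (\ref{Remainder}), (\ref{Local}) and Proposition \ref{Prop_Settle}. \qed

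\subsection{Proof of (2)}

Fix $F\in\Nb_1$ and $\|G\|\le1$, so that $F_\eps=F+\eps G\in\Nb_2$ for $\eps\in J$. If $h=\infty$, each $p_i$ is constant. Otherwise, let $g_j(\eps)=E[\chi_i(Z_{2^j}^{F_\eps})]$. By Proposition \ref{Prop_Settle}, $g_j(\eps)\to p_i(F_\eps)$, and $\sup_J|g_{j+1}-g_j|$ is negligible in $\gamma(2^j)$. By Lemma \ref{Lem_Deriv}, each derivative of $g_{j+1}-g_j$ is bounded by a polynomial in $\gamma(2^{j+1})\le2^K\gamma(2^j)$. Hence each derivative is negligible, by (\ref{LK}). Since $\gamma(2^j)\ge cj$, the sequence $g_j$ converges in $C^k(J)$ for every $k$, with uniform bounds. By (\ref{Girsanov}), $g_j'(0)$ is linear in $G$, and so is its limit. \qed

\subsection{Proof of (3) and (4)}

For bounded $t$, the required derivative bounds follow from Lemma \ref{Lem_Deriv} and (2). Let $t$ be large, and let $f$ and $Y^i$ be as in (\ref{Remainder}), with objective $F_\eps$. The argument for (\ref{Girsanov}) bounds the first two derivatives of $E[f(Y_t^i)]$ in $\eps$ by $C\gamma(t)\tau$. Together with Lemma \ref{Lem_Deriv} and (2), this shows that $\partial_\eps^2\mathcal R_t(F_\eps)$ is bounded by a polynomial in $\gamma(t)$. By (\ref{LK}) and (\ref{Remainder}), $\partial_G\mathcal R_t(F)$ is negligible.

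It remains to differentiate $E[f(Y_t^i)]$. The pathwise derivative $\dot Y=\partial_GY^i$ solves
\[
\frac d{du}\dot Y_u=-\nabla a_i^F(Y^i_u)\dot Y_u-(\chi_i\nabla G)(Y_u^i),\qquad\dot Y_{t-\tau}=0 .
\]
By (W3), $|\dot Y_u|\le C$. Therefore $|\partial_GE[f(Z_t^F)]|\le C$. Integration along the segment from $F$ to $F'$ and Kantorovich duality give (3).

The vector $\dot w=\partial_Gw_i^F$ satisfies $\nabla a_i^F(w_i^F)\dot w=-\nabla G(w_i^F)$. Hence
\[
\frac d{du}(\dot Y_u-\dot w)=-\nabla a_i^F(Y_u^i)(\dot Y_u-\dot w)+O(|Y_u^i-w_i^F|).
\]
By (W3) and (\ref{Local}), $\|\dot Y_t-\dot w\|_{L^2}\le C\gamma(t)^{-1/2}$. For $\|f\|\le1$, it follows that $E[f(Y_t^i)]-f(w_i^F)$ and its derivative $\partial_G$ are both $O(\gamma(t)^{-1/2})$. With (2), this proves (4). \qed

\section{Proof of Theorem \ref{Thm_Gen}}\label{Sec_Gen}

We use the replace-one identity of \cite{Bousquet}. Let $z'$ be a further independent data point, and set
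\[
f=\ell(\cdot;z_1),\qquad G=\ell(\cdot;z')-\ell(\cdot;z_1).
\]
Let $\Phi_t(F)$ be the expectation of $f(Z_t^F)$ over the Brownian motion, and let $\Phi_\infty(F)=\sum_ip_i(F)f(w_i^F)$. The function $L_n+G/n$ is the empirical loss with $z_1$ replaced by $z'$. By exchangeability,
\[
\gen_n(t)=E[\Phi_t(L_n+G/n)-\Phi_t(L_n)].
\]

On $\{|x|\le R_0\}$, the losses and their first two derivatives are uniformly bounded and uniformly Lipschitz. Hoeffding's inequality on a finite net gives
\begin{align}\label{Good}
P(L_n\notin\Nb_0)\le Ce^{-cn};
\end{align}
compare \cite{Mei}. Let $\mathcal G$ be the event that both $L_n$ and $L_n+G/n$ belong to $\Nb_0$. By Lemma \ref{Lem_Moment}(1), $\Phi_t$ is uniformly bounded at all empirical losses. Theorem \ref{Thm_Stab}(4) now yields
\begin{align}\label{GenExp}
n\gen_n(t)=E\Big[\int_0^1\partial_G\Phi_\infty(L_n+uG/n)\,du;\ \mathcal G\Big]+O(\gamma(t)^{-1/2})+O(ne^{-cn}).
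\end{align}
The integrand is bounded by Theorem \ref{Thm_Stab}(2). This proves (\ref{Main_Bound}).

For fixed $t$, $f$ and $G$, formula (\ref{Girsanov}) and Gronwall's lemma show that $\partial_G\Phi_t(F)$ is continuous on $\Nb_0$ under locally uniform convergence of $\nabla F$. Its uniform limit $\partial_G\Phi_\infty$ has the same property. Almost surely, $\nabla L_n\to\nabla L$ locally uniformly. By dominated convergence, the first term of (\ref{GenExp}), which does not depend on $t$, tends to
\[
E[\partial_G\Phi_\infty(L)]=\sum_iE\big[f(w_i)\,\partial_Gp_i(L)-p_i(L)\langle\nabla f(w_i),H_i^{-1}\nabla G(w_i)\rangle\big].
\]
By linearity in $G$ and the independence of $z_1$ and $z'$, this equals $\Theta$. This proves (\ref{Main_Limit}).

If $h\ge D_i$ for all $i\ge2$, then $p_1(L)=1$. Each $p_i$ thus has an extremum at $L$, so $\partial_Gp_i(L)=0$ and $\Theta=\tr(H_1^{-1}\Sigma_1)$.

If the inequalities are strict, then $p_1=1$ on $\Nb_0$. For $F\in\Nb_0$, (\ref{Remainder}) and (\ref{Local}) give
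\[
E[F(Z_t^F)]\le F(w_1^F)+C/\gamma(t)\le F(w_1)+C/\gamma(t).
\]
Take $F=L_n$ and use (\ref{Good}), (\ref{Main_Bound}) and $E[L_n(w_1)]=\min L$. This gives (\ref{Main_Excess}). \qed

\section{Proof of Theorem \ref{Thm_Lower}}\label{Sec_Lower}

The upper bounds follow from uniform convergence, as in \cite{Suzuki}. For $R\ge1$, the losses are bounded by $CR^2$ and are $CR$-Lipschitz on $\{|w|\le R\}$. Dudley's entropy bound gives $E[\sup_{|w|\le R}|L-L_n|]\le CR^2n^{-1/2}$. Summing over dyadic $R$, we obtain
\[
E\Big[\sup_w\frac{|L(w)-L_n(w)|}{1+|w|^3}\Big]\le Cn^{-1/2}.
\]
Given the sample, the third moment of $X_t^{L_n}$ is uniformly bounded. This proves both upper bounds.

For the lower bounds, let $\bar U_n$ and $\bar V_n$ be the centered sample means of $U$ and $V$. Suppose that $L_n\in\Nb_0$. If $x$ is a critical point of $L$ and $x^n$ is the corresponding critical point of $L_n$, then $|x^n-x|\le C|\nabla L_n(x)|$. Hence $L(x^n)-L(x)$ and $L_n(x^n)-L_n(x)$ are $O(|\nabla L_n(x)|^2)$, and this has expectation $O(1/n)$. By the mountain pass theorem, $F(w_2^F)+D_2(F)$ is a critical value of $F$. For small $\kappa$, it must be the value at the critical point corresponding to $y$. Therefore
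\begin{align}\label{DepthExp}
D_2(L_n)=D_2+\bar U_n+O_P(1/n).
\end{align}
Suppose now that $n$ is fixed and that, along some sequence of parameters, the law of $X^{L_n}_t$ converges to $(1-\pi_n)\delta_{w_1^{L_n}}+\pi_n\delta_{w_2^{L_n}}$ for almost every sample with $L_n\in\Nb_0$. Set $\pi_n=0$ for the other samples. By the moment bounds, (\ref{Good}) and $E[L_n(w_1)]=L(w_1)$, every limit point of the generalization error equals
\begin{align}\label{LimitGap}
-E[\pi_n\bar V_n]+O(1/n).
\end{align}

\subsection{Proof of (1)}

Choose $h_n\in[D_2,D_2+1/n]$ that is not an atom of $D_2(L_n)$. Let $t=e^{h_n\beta}$ and $\beta\to\infty$. If $D_2(L_n)>h_n$, then $P(X_t\in\Omega_2)\to1$ by Lemma \ref{Lem_Block}(2). If $D_2(L_n)<h_n$, divide $[0,t]$ into $\lceil\beta\rceil$ equal blocks. Then $P(X_t\in\Omega_1)\to1$ by Lemma \ref{Lem_Block}(1) and (3). In both cases the law concentrates at the minimizer of the well, by Lemmas \ref{Lem_Moment}(2) and \ref{Lem_Descent}. Thus (\ref{LimitGap}) holds with $\pi_n=1_{\{D_2(L_n)>h_n\}}$.

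Let $(U^*,V^*)$ be a centered Gaussian vector with the covariance of $(U,V)$. By (\ref{DepthExp}), the central limit theorem and uniform integrability,
\[
\sqrt n\,E[\pi_n\bar V_n]\to E[V^*;\,U^*>0]=\frac{\Cov(U,V)}{\sqrt{2\pi\Var U}} .
\]
This proves the lower bound. \qed

\subsection{Proof of (2)}

The schedule satisfies Assumption \ref{Ass_Sched} with $h=D_2$, except for its last condition. If $D_2(F)<D_2$, Lemma \ref{Lem_Block}(3) shows that the process ends in $\Omega_1$. If $D_2(F)\ge D_2$, Lemma \ref{Lem_Block}(2) bounds the escape probability from $\Omega_2$ on $[2^j,2^{j+1}]$ by $\exp(Cj^{1/8}-c\sqrt j)$ plus a negligible term. So (\ref{NoChange}) holds uniformly on $\{F\in\Nb_0:D_2(F)\ge D_2\}$, and $p_2(L)>0$.

On this set, $p_2$ is the uniform limit of $E[\chi_2(X_t^F)]$. It is therefore continuous there under locally uniform convergence of $\nabla F$. Hence (\ref{LimitGap}) holds with $\pi_n=(p_2(L)+o(1))1_{\{D_2(L_n)\ge D_2\}}$, where the $o(1)$ is almost sure as $n\to\infty$. As above, $\sqrt nE[\pi_n\bar V_n]\to p_2(L)E[V^*;U^*>0]\neq0$. \qed

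\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

Throughout the Appendix, $\gamma$ is nondecreasing, $C^1$, and bounded below by $\gamma_0>0$. Constants may depend on $\gamma_0$. We write $P_{s,x}$ and $E_{s,x}$ for the diffusion $X=X^F$ started from $x$ at time $s$, and $\Lc_u=\gamma(u)^{-1}\Delta-\langle\nabla F,\nabla\rangle$ for its generator. The condition $(1+t)\gamma'\le K\gamma$ is assumed only in Lemma \ref{Lem_Moment}(3) and in statements about (\ref{DSA}).

\subsection{Moment bounds and discretization}

\begin{lem}\label{Lem_Moment}
Let $F$ be $(m/2,b+1)$-dissipative with $\|F\|\le M+1$.
\begin{itemize}
\item[(1)] $E_{s,x}|X_t|^p\le C_p(1+|x|^p)$ for $t\ge s$ and $p\ge2$. The same holds for $\bar X$ started at a grid time.
\item[(2)] There is $a>0$ such that, for $\gamma_0\le\beta\le\gamma(s)$,
\[
P_{s,x}\Big(\sup_{s\le u\le t}|X_u|\ge R\Big)\le C(1+t-s)e^{-a\beta(R^2-|x|^2-C)}.
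\]
\item[(3)] There is $R_1$ such that $P(|X_t|>R_1)$ is negligible in $\gamma(t)$, if $X$ is started before time $t/2$ from a law with bounded moments of all orders.
\item[(4)] If $X$ and $\bar X$ start from $x$ at a grid time $s$, the total variation distance between their path laws on $[s,\infty)$ is at most $C(1+|x|)e^{-s/4}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (1) is the standard consequence of dissipativity; see \cite[Appendix A.2]{Suzuki}. For small $a$ we have $\Lc_ue^{a\beta|x|^2}\le Ce^{Ca\beta}$, and optional stopping gives (2). For (3), It\^o's formula gives
\[
|X_t|^2\le C+e^{-mt/2}|X_{t/2}|^2+\int_{t/2}^te^{-m(t-u)}\sqrt{8/\gamma(u)}\,\langle X_u,dW_u\rangle .
\]
Since $\gamma(t)\le2^K\gamma(t/2)$ and $\gamma(t)\le C(1+t)^K$, the last two terms are $O(\gamma(t)^{-1/2})$ in every $L^p$. For (4), the step size at time $u$ is at most $e^{1-u}$. By Girsanov's theorem, the relative entropy of the two laws is at most
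\[
\frac14\int_s^\infty\gamma(u)E|\nabla F(\bar X_u)-\nabla F(\bar X_{\phi(u)})|^2du\le C(1+|x|^2)\int_s^\infty\gamma(u)e^{-u}du .
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Derivatives with respect to the objective}

Let $F\in\Nb_1$, $\|G\|\le1$, and $F_\eps=F+\eps G$ for $\eps\in J$. We mark expectations for the objective $F_\eps$ by a superscript $\eps$. Let $I=-\int_s^t\sqrt{\gamma(u)/2}\,\langle\nabla G(X_u),dW_u\rangle$, and let $Q_k$ be the $k$th derivative of $\exp(\sigma I-\sigma^2\langle I\rangle/2)$ at $\sigma=0$. For a functional $\Psi$ of the path on $[s,t]$ with polynomial growth, Girsanov's theorem and Lemma \ref{Lem_Moment}(1) give
\begin{align}\label{Girsanov}
\partial_\eps^kE^\eps_{s,x}[\Psi]=E^\eps_{s,x}[\Psi Q_k],\qquad\|Q_k\|_{L^4}\le C_k\{\gamma(t)(t-s)(1+|x|^2)\}^{k/2}.
\end{align}
The same holds for (\ref{DSA}), with $\nabla G(\bar X_{\phi(u)})$ in $I$. The next lemma removes the dependence on $t-s$. Its proof uses analytic perturbation theory \cite{Kato} and the frozen-coefficient device of Kato and Tanabe \cite{KatoTanabe}.

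\begin{lem}\label{Lem_Deriv}
If $f$ is continuous and $|f(x)|\le1+|x|^2$, then
\[
\sup_{\eps\in J}\big|\partial_\eps^kE[f(Z_t^{F_\eps})]\big|\le C_k(2+\gamma(t))^{C_k},\qquad t\ge0,\ k\ge1 .
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\Lambda=2+\gamma(t)+|x|+\log(1+t-s)$. We show that
\begin{align}\label{DerivLog}
|\partial_\eps^kE^\eps_{s,x}[f(X_t)]|\le C_k\Lambda^{2+6k}.
\end{align}
By (\ref{Girsanov}), we may assume $t-s>1$. Let $B$ be the ball of radius $C\Lambda$ about the origin, with $C$ large. By Lemma \ref{Lem_Moment}(2), the path leaves $B$ with probability at most $Ce^{-\Lambda^2}$. By (\ref{Girsanov}) and H\"older's inequality, such paths contribute at most $C_k$ to (\ref{DerivLog}). It remains to treat
\[
g(\eps)=E^\eps_{s,x}[f(X_t);\ X\text{ stays in }B].
\]
On $B$, the functions $f$, $F$ and $G$ are $O(\Lambda^2)$. In particular $|g|\le C\Lambda^2$ for real $\eps$.

For complex $\beta$ and $\eps$, let $S=\beta F_\eps$, and let $\Ac=\Ac(\beta)=-e^{S}\operatorname{div}(e^{-S}\nabla\,\cdot\,)$ with domain $H^2(B)\cap H_0^1(B)$. This is a first-order perturbation of the Dirichlet Laplacian. It has compact resolvent, and its semigroup is holomorphic in $(\beta,\eps)$. Suppose that $|\operatorname{Im}S|\le\pi/10$ on $B$, and let $\|\cdot\|_S$ be the norm of $L^2(B,e^{-\operatorname{Re}S}dx)$. If $(\zeta+\Ac)\psi=\varphi$, then
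\[
\zeta\int_B|\psi|^2e^{-S}+\int_B|\nabla\psi|^2e^{-S}=\int_B\varphi\bar\psi e^{-S}.
\]
For $|\arg\zeta|\le3\pi/5$, the arguments of the two terms on the left differ by at most $4\pi/5$. Hence $|\zeta|\|\psi\|_S\le C\|\varphi\|_S$, and $\zeta+\Ac$ is invertible. The contour formula for the semigroup gives
\begin{align}\label{Sector}
\|e^{-u\Ac}\|_S\le C\qquad\text{for all }u\ge0,
\end{align}
with an absolute constant.

Let $\eps$ be within distance $c\Lambda^{-3}$ of $J$, let $\beta_0\in[\gamma_0,\gamma(t)]$, and let $\varrho=c\Lambda^{-2}$, with $c$ small. Then (\ref{Sector}) holds for all complex $\beta$ with $|\beta-\beta_0|\le2\varrho$, and the norms for these $\beta$ are equivalent up to an absolute constant. By Cauchy's estimate, $\|\partial_\beta e^{-u\Ac}\|_S\le C/\varrho$ for $|\beta-\beta_0|\le\varrho$ and all $u\ge0$.

Divide $[s+1,t]$ into at most $C\Lambda^3$ intervals on which $\gamma$ changes by at most $\varrho$. On one such interval, after reversing and changing time, the backward equation of the killed process reads $\psi'(u)=-\Ac(\beta(u))\psi(u)$, where $\int|\beta'|\le\varrho$. Its solution is entire in $\eps$, by the perturbation series about the heat equation. For $0<u<T$,
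\[
\frac d{du}\Big\{e^{-(T-u)\Ac(\beta(u))}\psi(u)\Big\}=\beta'(u)\,\big(\partial_\beta e^{-(T-u)\Ac}\big)\big|_{\beta=\beta(u)}\psi(u).
\]
Therefore
\[
\|\psi(T)\|_S\le C\|\psi(0)\|_S+\frac C\varrho\int_0^T|\beta'(u)|\,\|\psi(u)\|_S\,du,
\]
and Gronwall's lemma gives $\|\psi(T)\|_S\le C\|\psi(0)\|_S$, whatever the length of the interval. Multiplying over the intervals, we find that the killed evolution over $[s+1,t]$ has norm at most $e^{C\Lambda^3}$ on $L^2(B,dx)$.

For $[s,s+1]$, write $E^\eps_{s,x}[\varphi(X_{s+1});X\text{ stays in }B]$ by Girsanov's formula relative to the process without drift. This expression is entire in $\eps$. By the Cauchy--Schwarz inequality, it is bounded by $e^{C\Lambda^3}\|\varphi\|_{L^2(B,dx)}$ for $|\eps|\le1$.

Thus, for each $\eps_0\in J$, the function $g$ is holomorphic and bounded by $e^{C\Lambda^3}$ on the disc $|\eps-\eps_0|\le c\Lambda^{-3}$. Apply the maximum principle to $\log|g|$ in the upper and lower half-discs. Seen from a point with $|\eps-\eps_0|\le c\Lambda^{-6}$, the circular arc has harmonic measure $O(\Lambda^{-3})$. Hence $|g|\le C\Lambda^2$ at such points, and Cauchy's estimate proves (\ref{DerivLog}).

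\emph{Step 2.} We remove the logarithm and show that
\begin{align}\label{DerivPoly}
|\partial_\eps^kE^\eps_{s,x}[f(X_t)]|\le C_k(2+\gamma(t)+|x|)^{C_k}.
\end{align}
We use the following form of Harris' theorem \cite[Theorem 1.3]{Hairer}. Suppose that a kernel $\mathcal P$ satisfies $\mathcal P|x|^2\le\vartheta|x|^2+C$ with $\vartheta<1$, and that $\mathcal P(x,\cdot)\ge\eta\nu$ on a sufficiently large ball, for a probability measure $\nu$. Then $\mathcal P$ contracts the total variation distance with weight $1+c\eta|x|^2$ by a factor $1-c'\eta$. The ball and $c,c'$ depend only on $\vartheta$ and $C$.

All unit-time kernels before time $t$ satisfy the first condition with common constants. They satisfy the second with $\eta=e^{-C\gamma(t)}$ and $\nu$ uniform on the unit ball, by Girsanov's formula and Jensen's inequality for the Brownian bridge. Let $l_0=e^{C'\gamma(t)}$ with $C'$ large. For $l_0\le l\le l'\le t$, we obtain
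\[
|E^\eps_{t-l',x}[f(X_t)]-E^\eps_{t-l,x}[f(X_t)]|\le C(1+|x|^2)e^{-\sqrt l}.
\]
If $t-s\le l_0$, then (\ref{DerivPoly}) follows from (\ref{DerivLog}). Otherwise, telescope along $l_j=\min\{2^jl_0,t-s\}$. By (\ref{LK}) and (\ref{DerivLog}), the $k$th derivative of the $j$th difference is at most $C_k(2+\gamma(t)+|x|+j)^{C_k}\exp(-2^{j/2-1})$. Summation proves (\ref{DerivPoly}), and hence the lemma for (\ref{SA}).

\emph{Step 3.} For (\ref{DSA}), let $s_j$ be the minimum of $t$ and the first grid time not less than $j$. Let $g_j(\eps)$ be the expectation of $f$ at time $t$ for the process that follows (\ref{DSA}) until $s_j$ and (\ref{SA}) afterwards. By Lemma \ref{Lem_Moment}(1) and (4), $|g_{j+1}-g_j|\le Ce^{-cj}$. By (\ref{Girsanov}) on $[0,s_j]$, (\ref{DerivPoly}) on $[s_j,t]$ and Leibniz' rule, $|g_j^{(k)}|\le C_k(2+\gamma(t)+j)^{C_k}$. Apply (\ref{LK}) to $g_{j+1}-g_j$ and sum over $j$.
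\end{proof}

\subsection{Motion between the wells}

In this subsection $F\in\Nb_2$, and $\beta\le\gamma(s)$ is large. We begin with two bounds:
\begin{align}
P_{s,x}\Big(\sup_{s\le u\le t}F(X_u)\ge F(x)+\theta\Big)&\le e^{C(t-s)-\theta\beta},&&x\in\R^d,\label{Climb}\\
P_{s,x}\Big(\sup_{s\le u\le t}|X_u-w_i|\ge r\Big)&\le C(1+t-s)e^{-\theta\beta},&&x\in\Omega_i .\label{Stay}
\end{align}
The first follows from $\Lc_ue^{\beta F}\le Ce^{\beta F}$. For the second, $|\nabla F|^2\ge c(F-v_i)$ on $\{|x-w_i|\le r\}$, so $\Lc_ue^{\beta(F-v_i)/2}\le C$ there. Optional stopping and (W2) then give (\ref{Stay}).

\begin{lem}\label{Lem_Descent}
Fix $R$. Suppose that $|x|\le R$ and that $\beta\le\gamma\le2\beta$ on $[s,s+\tau]$. Outside an event of negligible $P_{s,x}$-probability, $|X_{s+\tau}-w_i^F|^2\le\beta^{\alpha-1}$ for some $i$.
\end{lem}

\begin{proof}
By (\ref{Climb}), we may stop the process when it leaves a fixed larger ball $B$. For each critical point $y$ of $F$ that is not a local minimizer, let $e_y$ be a unit eigenvector of $\nabla^2F(y)$ with negative eigenvalue. For small $\varrho>0$, let $\varphi:\R^d\to[0,1]$ be smooth, equal to $1$ near $0$, supported in $\{|x|\le\varrho\}$, and such that $|x||\nabla\varphi(x)|\le\varrho$. A slowly varying function of $\log|x|$ has these properties. With a constant $C_0\ge1+\sup|\Delta F|$, set
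\[
\tilde F(x)=F(x)-C_0\sum_y\varphi(x-y)\langle e_y,x-y\rangle^2 .
\]
Then $\Delta\tilde F\le-1$ on a fixed neighborhood of each $y$, and $|\nabla\tilde F|\le C|\nabla F|$. Also $\langle e_y,x-y\rangle\langle e_y,\nabla F(x)\rangle\le C|x-y|^3$. By (W1), for small $\varrho$ we get $\langle\nabla F,\nabla\tilde F\rangle\ge(1-C\varrho)|\nabla F|^2\ge\frac12|\nabla F|^2$. Outside the wells and these neighborhoods, $|\nabla F|$ is bounded below. Thus
\[
\Lc_u\tilde F\le-c(\beta^{-1}+|\nabla F|^2)\qquad\text{on }B\setminus\textstyle\bigcup_i\Omega_i .
\]

Let $g(v)=\sum_y\arsinh(a\beta(v-\tilde F(y)))$, where the sum is now over all critical points and $a>0$ is a small constant. Then $|g''|\le a\beta g'$. On $B$ we have $|g(\tilde F)|\le C\log\beta$, and (W1) gives $g'(\tilde F)\ge c_a(\beta^{-1}+|\nabla F|^2)^{-1}$. For small $a$, it follows that
\[
\Lc_ug(\tilde F)\le g'(\tilde F)\big(\Lc_u\tilde F+a|\nabla\tilde F|^2\big)\le-c\qquad\text{on }B\setminus\textstyle\bigcup_i\Omega_i .
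\]
So from any point of this set, the process leaves it within time $C\log\beta$ with probability at least $1/2$. By the Markov property, it reaches a well before time $s+\tau/2$ outside a negligible event. Now apply (\ref{Stay}), and (\ref{Local}) with arbitrarily large $p$.
\end{proof}

The next lemma is a path estimate in the manner of \cite{Holley}. The power of $\beta$ matters for the critical schedules.

\begin{lem}\label{Lem_Path}
Let $i\ge2$. If $\psi\in C^1$ satisfies $\psi\ge2/3$ on $\Omega_i$ and $\psi\le1/3$ on $\Omega_1\cup\dots\cup\Omega_{i-1}$, then
\[
\int|\nabla\psi|^2e^{-\beta(F-v_i)}dx\ge c\,\beta^{-(d-1)/2}e^{-\beta D_i(F)} .
\]
\end{lem}

\begin{proof}
Let $H=v_i+D_i(F)$, and let $\mathcal K$ be the component of the compact set $\{F\le H\}$ that contains $w_i^F$. It contains some $w_j^F$ with $j<i$. By (W1), $|\nabla F|^2$ is at least a constant times the distance of $F$ from the finite set of critical values. So every gradient descent curve from $\mathcal K$ has length $\int|dF|/|\nabla F|\le C$. It stays in $\mathcal K$ and ends at a critical point. For each critical point, the points that can be joined to it in $\mathcal K$ by a path of length at most $C$ form a closed set. These finitely many closed sets cover the connected set $\mathcal K$. Hence $w_i^F$ and $w_j^F$ are joined in $\mathcal K$ by a path of uniformly bounded length.

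Let $\rho=\beta^{-1/2}$, and let $\Pi$ be the projection onto the ball of radius $\rho$ about $0$. Replace each point $x$ of the path by $x'=x-\Pi(\nabla F(x))$. The new path has the same endpoints and bounded length. If $|x''-x'|\le\rho$, then
\[
F(x'')\le F(x)-\langle\nabla F(x),\Pi(\nabla F(x))\rangle+\rho|\nabla F(x)|+C\rho^2\le H+C\rho^2 .
\]
Take a shortest sequence of points on the new path that joins its endpoints with steps of length at most $\rho$. It has at most $C/\rho$ points. By minimality, the balls of radius $\rho$ about them have bounded overlap. By Poincar\'e's inequality, the averages of $\psi$ over two consecutive balls differ by at most $C\rho^{1-d/2}$ times the $L^2$ norm of $\nabla\psi$ on their union. The first and last averages differ by at least $1/3$. By the Cauchy--Schwarz inequality, $\int|\nabla\psi|^2\ge c\rho^{d-1}$ over the union of all the balls. On this union, $e^{-\beta(F-v_i)}\ge ce^{-\beta D_i(F)}$.
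\end{proof}

\begin{lem}\label{Lem_Block}
For each $A>0$ there is $\delta\in(0,1)$ with the following property. Call $[s,t]$ a $\beta$-block if
\[
2\tau\le t-s\le e^{A\beta},\qquad\beta\le\gamma(s),\qquad\Gamma:=\gamma(t)-\beta\le\delta\beta .
\]
For every $\beta$-block and every $x\in\Omega_i$, the following hold.
\begin{itemize}
\item[(1)] $P_{s,x}(X_t\notin\Omega_1\cup\dots\cup\Omega_i)$ is negligible.
\item[(2)] For $i\ge2$, up to a negligible term, $P_{s,x}(X_t\notin\Omega_i)\le(t-s)\exp\{C\beta^\alpha+C\Gamma-\beta D_i(F)\}$.
\item[(3)] For $i\ge2$ and $t-s\ge8\tau$,
\[
P_{s,x}(X_t\notin\Omega_i)\ge c\min\big\{1,(t-s)\beta^{-1/2}e^{-\gamma(t)D_i(F)}\big\}-C(1+\Gamma)/\beta .
\]
\end{itemize}
\end{lem}

\begin{proof}
By Lemma \ref{Lem_Moment}(2), there is a fixed ball $B\supset\{|x|\le R_0+1\}$ that the process leaves during the block with negligible probability. Kill the process when it leaves $B$. Also kill it at time $s+\tau$ unless $|X_{s+\tau}-w_i^F|^2\le\beta^{\alpha-1}$. By Lemma \ref{Lem_Descent} and (\ref{Stay}), the probability of being killed is negligible.

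Let $q_u$ be the density of the killed process. After space and time are both multiplied by $\beta$, the drift on $B$ is bounded and the diffusion coefficient is of order one. The Gaussian upper bound for such diffusions \cite{Aronson} gives $q_{s+\tau}\le C\beta^d$. For $C_1\ge\max_BF-v_i$, the function $\exp\{C_1(\gamma(u)-\beta)-\gamma(u)(F-v_i)\}$ is nondecreasing in $u$ on $B$ and is annihilated by the adjoint of $\Lc_u$. It is thus a supersolution of the Fokker--Planck equation. By comparison from time $s+\tau$,
\begin{align}\label{Density}
q_u\le\exp\{C\beta^\alpha+C_1\Gamma-\beta(F-v_i)\}\qquad\text{on }B\cap\{F\ge v_i\},\quad s+\tau\le u\le t .
\end{align}
We choose $\delta$ with $C_1\delta\le\theta/2$.

(1) By (\ref{Density}), $F(X_{t-\tau})\le v_i+\theta$ outside a negligible event. By Lemma \ref{Lem_Descent} and (\ref{Climb}), $X_t$ then lies in a well and $F(X_t)\le v_i+2\theta$, again outside a negligible event. By (W2), the index of this well is at most $i$.

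(2) A path that is in $\Omega_i$ at time $s+\tau$ and in a lower well at time $t$ reaches the level $H=v_i+D_i(F)$ in between. Divide $[s+\tau,t]$ into at most $2\beta^2(t-s)$ intervals of length at most $\beta^{-2}$. From the first time at level $H$, with probability at least $1/2$, the process survives until the next division point and has $F\ge H-1/\beta$ there. Sum (\ref{Density}) over the division points and use (1).

(3) Let $\psi(u,x')=E_{u,x'}[\chi_i(X_t)]$ and $e_0=1-\psi(s,x)$. Then $e_0\le P_{s,x}(X_t\notin\Omega_i)$, and we may assume $e_0\le1/4$. We need two facts about $\psi$.

First, $\psi(u,\cdot)$ is negligible on $\Omega'=\{F\le v_i+\theta\}\setminus\Omega_i$ for all $u\in[s,t]$. By (W2), a path from $\Omega'$ to the support of $\chi_i$ must reach the level $v_i+4\theta$. If $t-u\le3\tau$, the claim follows from (\ref{Climb}). Otherwise, Lemma \ref{Lem_Descent} and (\ref{Climb}) place $X_{u+\tau}$ in a well of index less than $i$, and (1) applies on $[u+\tau,t]$.

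Second, for $u\le t-2\tau$, the oscillation of $\psi(u,\cdot)$ on $\Omega_i$ is negligible. Indeed, two solutions started in $\Omega_i$ with the same noise are within $Ce^{-\lambda\tau}$ of each other after time $\tau$, outside a negligible event. Moreover $|\nabla\psi(u+\tau,\cdot)|\le C\sqrt\beta$, by Bismut's formula over one unit of time.

Let $\mu_u=e^{-\gamma(u)(F-v_i)}dx$. The function $\psi$ has bounded first and second derivatives in space, and $\partial_u\psi+\Lc_u\psi=0$. Differentiating $\int\psi^2d\mu_u$ and integrating by parts, we obtain
\begin{align}\label{Energy}
\int_s^t\frac2{\gamma(u)}\int|\nabla\psi|^2d\mu_u\,du=\int\chi_i^2d\mu_t-\int\psi(s,\cdot)^2d\mu_s+\int_s^t\gamma'(u)\int(F-v_i)\psi^2d\mu_u\,du .
\end{align}
Up to negligible terms, the first integral on the right is at most $\mu_s(\Omega_i)$, and the second is at least $(1-2e_0)\mu_s(\Omega_i)$. Here $\mu_s(\Omega_i)\le C\beta^{-d/2}$. In the last term, $\Omega_i$ contributes at most $C\Gamma\beta^{-d/2-1}$. The set $\{F<v_i\}$ gives a nonpositive contribution, and the sets $\Omega'\cap\{F\ge v_i\}$ and $\{F>v_i+\theta\}$ give negligible ones. So the right side of (\ref{Energy}) is at most
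\[
C\beta^{-d/2}\big(e_0+(1+\Gamma)/\beta\big).
\]

Now let $s+2\tau\le u\le t-2\tau$. We have $E_{s,x}[\psi(u,X_u)]=1-e_0\ge3/4$, and the lower wells lie in $\Omega'$. By (1) and the two facts above, $\psi(u,\cdot)$ satisfies the hypothesis of Lemma \ref{Lem_Path}. Applying that lemma with $\gamma(u)$ in place of $\beta$, we find that the left side of (\ref{Energy}) is at least $c(t-s)\beta^{-(d+1)/2}e^{-\gamma(t)D_i(F)}$. Comparing the two bounds proves (3).
\end{proof}

\end{document}
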